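# Rank Collapse and Safe Covariance Sampling for Large-Data Generalized Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic mirror Langevin dynamics (SMLD) was proposed as a safe way to sample the $q\times q$ random effects covariance of a generalized linear mixed model. We ask whether its iterates keep their rank, and show that under standard weakly informative priors they need not. One explicit index, which involves neither the responses nor the design, decides whether the chain is geometrically ergodic and, if it is not, how many eigenvalues tend to zero and at what exponential rates. With $n$ groups, minibatch size $S$ and step size $S/n^{1+\delta}$, the threshold for ergodicity is $qn^{1-\delta}/(4a)$ inner Monte Carlo draws per group, where $a$ is the boundary exponent of the prior; with a fixed number of draws, the covariance converges almost surely to the zero matrix. A conjugate prior prevents the collapse, but can leave the stationary mean at the wrong order of magnitude. We give an unbiased gradient estimator for which a single draw restores geometric ergodicity and the correct boundary exponent.

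## 1 Introduction

Bayesian inference for generalized linear mixed models (GLMMs) is expensive when the number $n$ of groups is large, because each group contributes an intractable integral to the likelihood. Stochastic gradient samplers visit only $S$ groups per iteration and estimate each group's score from $R$ conditional draws of its random effect (Baek et al., 2024). Baek and Berchuck (2026) observed that such a sampler can blow up when a variance is put on the log scale. Their remedy, stochastic mirror Langevin dynamics (SMLD), updates the covariance $\Sigma$ through the log-determinant barrier and afterwards rescales the samples about their mean.

A covariance can also degenerate by becoming singular. We ask: *what is the rank of the SMLD iterates in the long run?*

The available theory does not answer this. The ergodicity result of Baek and Berchuck (2026, Lemma C.2) and the later stochastic gradient bounds of Tong et al. (2026, Theorem 3.5) follow Zhang et al. (2020) and Li et al. (2022) in assuming a strongly monotone dual drift. That condition fails near $\Sigma=0$ in every model considered here (Section B.5). Gradient noise, which in the strongly convex setting inflates the stationary variance (Brosse et al., 2018), may then destroy stationarity.

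The underlying mechanism is known elsewhere. Multiplicative noise attracts stochastic gradient descent to low-rank invariant sets (Chen et al., 2023; Ziyin et al., 2023), and a Gaussian repeatedly refitted to its own samples degenerates (Bertrand et al., 2024; Shumailov et al., 2024). Brownian motion on positive definite matrices has equally spaced Lyapunov exponents (Newman, 1986; Norris et al., 1986; Cox and Luesink, 2026). These results do not cover a sampler in which some eigenvalues degenerate while a nonconvex likelihood holds the others in place.

We make three contributions. First, we locate the transition between ergodicity and collapse in every dimension, together with the limiting rank and the decay rates, for Gaussian, logit, probit and Poisson models. The result covers a family of discretizations that includes SMLD and geodesic Langevin sampling. Second, we trace the collapse to the inner Monte Carlo step and remove it by changing the gradient estimator. Third, we prove that the Wishart prior used by Baek and Berchuck does make SMLD ergodic, but can leave an error in the mean that their rescaling does not touch. To our knowledge, these are the first ergodicity theorems for SMLD whose hypotheses GLMMs satisfy.

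Section 2 explains the effect for one variance, and Section 3 defines the samplers. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

**Notation.** We put $[n]=\{1,\dots,n\}$ and $v^{\otimes2}=vv^\top$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. The eigenvalues of $\Sigma$ are $\lambda_1\le\dots\le\lambda_q$, and $\Omega=\Sigma^{-1}$. Matrix gradients refer to the trace inner product. The transition operator of a chain is $P$. Constants $c,C>0$ may change between lines. Unless stated otherwise, they and the symbols $O$ and $o$ are uniform in $n$ and in the state.

## 2 Motivation: Sampling a Small Variance

This section is heuristic. Consider a random intercept whose variance $\Sigma$ has prior density proportional to $\Sigma^{a-1}$ near zero. The half-Cauchy prior on the standard deviation (Gelman, 2006) has $a=1/2$.

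When $\Sigma$ is very small, a group's data say almost nothing about its random effect, so the inner draws are nearly ${\rm Normal}(0,\Sigma)$. The sampler then moves $\Sigma$ toward the empirical variance of its own simulations. With step size $\epsilon$,
$$
\frac{\Sigma_{k+1}}{\Sigma_k}\approx 1+\frac{n\epsilon}{2}\Big(\frac{\chi^2_{SR}}{SR}-1\Big)+(a+1)\epsilon+\sqrt{2\epsilon}\,Z_k ,
$$
where $Z_k$ is standard normal. The Monte Carlo term has mean zero, but it lowers the mean of the logarithm:
$$
\mathbb E\log\frac{\Sigma_{k+1}}{\Sigma_k}\approx\epsilon\Big(a-\frac{n^2\epsilon}{4SR}\Big).
$$
For $\epsilon=S/n^{1+\delta}$ with $\delta\in(0,1)$ and fixed $R$, this is negative once $n$ is large.

For a matrix, noise in the directions that the data do inform also feeds into the small eigenvalues. It adds a drift of the same order that depends on the data and on the current state. The main step of our proof shows that this dependence is, to leading order, the increment of a power of $\det(I+n\Sigma)$ on the log scale. It therefore cancels in the long run. The cancellation is analogous to the vanishing average growth rate of persisting species in stochastic ecology (Schreiber et al., 2011).

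## 3 Langevin Sampling of a Covariance Matrix

### 3.1 Generalized Linear Mixed Models

Group $i\in[n]$ has a random effect $\gamma\sim{\rm Normal}_q(0,\Sigma)$ and a conditional log-likelihood $\ell_i(\beta,\gamma)$, where $\beta$ holds the fixed effects. Unmarked derivatives of $\ell_i$ are in $\gamma$. Let $\mathbb E_i$ denote expectation under $p(\gamma\mid y_i,\beta,\Sigma)$, and put $u=\Sigma^{-1/2}\gamma$. By Fisher's identity, the negative marginal log-likelihood $f_i$ satisfies
$$
\nabla_\Omega f_i=\tfrac12\Sigma^{1/2}\bar Y_i\Sigma^{1/2},\qquad \bar Y_i:=\mathbb E_i[u^{\otimes2}]-I .
$$
We write $\bar Y=n^{-1}\sum_i\bar Y_i$. For a prior density $p_0$ of $\Sigma$, define
$$
G(\Sigma)=I+\Sigma^{1/2}\,\nabla\log p_0(\Sigma)\,\Sigma^{1/2}.
$$
The negative log-prior density of $\Omega$ then has gradient $\Sigma^{1/2}(G+qI)\Sigma^{1/2}$.

### 3.2 Mirror Langevin Dynamics and Its Relatives

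Let $\rho$ be analytic, positive and increasing on $[-1/2,1/2]$, with $\rho(x)=1+x+\kappa x^2+O(x^3)$ and $\kappa\in[0,1]$. Put
$$
h=n\epsilon/2,\qquad c_\kappa=q-\kappa(q+1).
$$
Given an unbiased estimate $Y_k$ of $\bar Y$, we study the update
$$
\Sigma_{k+1}=\Sigma_k^{1/2}M(X_k)\Sigma_k^{1/2},\qquad
X_k=hY_k+\epsilon\{G(\Sigma_k)+c_\kappa I\}+\sqrt{2\epsilon}\,W_k, \tag{1}
$$
where $M(X)=\rho(X)$ for $\|X\|\le1/2$. The $W_k$ are independent symmetric matrices, standard Gaussian for the trace inner product. Their diagonal entries have variance $1$ and their off-diagonal entries variance $1/2$, which is the normalization under which the underlying diffusion preserves the posterior. Three cases are of interest:

- $\rho(x)=1+x$ is SMLD with the barrier $-\log\det\Omega$, and has $\kappa=0$.
- $\rho(x)=e^x$ is geodesic Langevin sampling for the affine-invariant metric, and has $\kappa=1/2$.
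- $\rho(x)=1/(1-x)$ is mirror Langevin sampling with the barrier $-\log\det\Sigma$, and has $\kappa=1$.

A Gaussian step can leave the cone, so a safeguard is needed to define the chain for all time. For $\|X\|>1/2$ we allow any measurable positive definite $M(X)$ with $\|M\|+\|M^{-1}\|\le C\|X\|$. For SMLD itself we take $M=I+X$ whenever $X\succeq-I/2$, and $M=I$ otherwise.

The fixed effects have an independent prior with a positive $C^1$ density on a closed ball $\mathcal B$. They take the usual stochastic gradient Langevin step, which is discarded if it leaves $\mathcal B$. The state of the chain is $(\beta_k,\Sigma_k)$.

## 4 Stability of SMLD in GLMM Inference

### 4.1 Stochastic Gradient Estimation

Each iteration draws $S$ groups uniformly with replacement and, for each, $R$ independent conditional samples of $\gamma$, as in the theory of Baek and Berchuck. The estimate $Y$ is the average of a statistic $\Upsilon$ over these $N=SR$ draws. Their choice, which we call *Fisher's estimator*, is
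$$
\Sigma^{1/2}\Upsilon\Sigma^{1/2}=\gamma^{\otimes2}-\Sigma. \tag{2}
$$
We also consider the *damped estimator*
$$
\Sigma^{1/2}\Upsilon\Sigma^{1/2}=Q\big\{(\gamma+\nabla\ell_i)^{\otimes2}+\nabla^2\ell_i-\Sigma\big\}Q,\qquad Q=\Sigma(I+\Sigma)^{-1}. \tag{3}
$$
Both are unbiased (Lemma B.1), but the noise of $\Upsilon$ in (3) vanishes along directions of small variance. Formula (3) interpolates, direction by direction, between (2) and the Gaussian derivative identity of Price (1958). It is in the spirit of partial non-centering (Papaspiliopoulos et al., 2007) and of zero-variance control variates (Mira et al., 2013).

The strength of the noise at the boundary is measured by
$$
\tau=\frac{n^2\epsilon}{4SR}\ \text{ for (2)},\qquad \tau=0\ \text{ for (3) and for exact scores }\Upsilon=\bar Y_i .
$$
We write $T=1+\tau$ and $\omega=\epsilon T$.

### 4.2 Stability Analysis

Throughout, $\epsilon=O(n^{-1-\delta})$ for a fixed $\delta>0$. The sizes $S$ and $R$ may depend on $n$ in any way for which $\tau$ has a limit in $[0,\infty]$. The dimensions, the prior and the constants in the assumptions are fixed.

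**Assumption 4.1 (Likelihood).** Each $\ell_i$ is $C^2$, nonpositive and concave in $\gamma$. For all $\beta\in\mathcal B$ and all $\gamma$,
$$
\ell_i(\beta,0)\ge-L,\qquad \|\nabla_\beta\ell_i\|+\|\nabla\ell_i\|+\|\nabla^2\ell_i\|\le L(1+|\ell_i|).
$$

**Assumption 4.2 (Prior).** The density $p_0$ is positive and $C^1$, and $G$ is bounded. Unless $\tau\to\infty$, there is also an $a>0$ such that $e^\top G(\Sigma)e\to a$ uniformly as $e^\top\Sigma e\to0$ with $\|e\|=1$.

**Assumption 4.3 (Informative Data).** For some $c_0,C_0>0$ and every state,
$$
n^{-1}\textstyle\sum_i\mathbb E_i\|\gamma\|^2\le(1-c_0)\operatorname{tr}\Sigma+C_0 .
$$

Assumption 4.1 holds for logit, probit, Poisson and fixed-dispersion Gaussian models with bounded group sizes, covariates and responses. Assumption 4.3 keeps $\Sigma$ from escaping to infinity, and Section B.5 gives sufficient conditions.

Assumption 4.2 holds for the matrix-$F$ priors $p_0\propto(\det\Sigma)^{a-1}\det(\Sigma_\circ+\Sigma)^{-b}$ with scale $\Sigma_\circ$ (Mulder and Pericchi, 2018), which include the half-$t$ priors. For them, the posterior mean of $\lambda_1^{-s}$, $s>0$, is finite exactly when $s<a$. The matrix $G$ is also bounded for the prior of Huang and Wand (2013), and for LKJ correlations (Lewandowski et al., 2009) with half-$t$ scales. So these two are covered when $\tau\to\infty$.

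Define
$$
\alpha=\lim_{n\to\infty}\frac{a-c_\kappa\tau}{1+\tau},\qquad \alpha_j=\alpha+j-1\quad(j\in[q]), \tag{4}
$$
where $\alpha=-c_\kappa$ if $\tau\to\infty$.

**Theorem 4.4.** *Let Assumptions 4.1–4.3 hold, and fix $\iota,s>0$. For all sufficiently large $n$, the following hold from every initial state.*

*(a) If $\alpha_j<0$, then $\lambda_j(\Sigma_k)\to0$ almost surely. More precisely, almost surely,*
$$
\limsup_{k\to\infty}\Big|\frac{\log\lambda_j(\Sigma_k)}{\omega k}-\alpha_j\Big|\le\iota .
$$

*(b) If $\alpha_j>s$, then $\sup_k\mathbb E\,\lambda_j(\Sigma_k)^{-s}<\infty$.*

*(c) If $\alpha>0$, the chain is geometrically ergodic. Under its invariant law $\pi^{\rm S}$, the mean of $\lambda_1^{-s}$ is finite if $s<\alpha$ and infinite if $s>\alpha$.*

The proof is in Section B.1.

**Remark.** If $\alpha$ is negative and not an integer, exactly $\lceil-\alpha\rceil$ eigenvalues collapse. For SMLD with Fisher's estimator and $\epsilon=S/n^{1+\delta}$, $\delta\in(0,1)$, the transition to ergodicity is at
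$$
R\sim\frac{q\,n^{1-\delta}}{4a}.
$$
For fixed $R$ we have $\alpha_q=-1$, so $\Sigma_k\to0$, however strongly the data favor a nonsingular covariance. Geodesic steps do not cure this when $q\ge2$ (Table 1).

**Remark.** Exact scores give $\alpha=a$, so subsampling alone causes no collapse. The damped estimator gives $\alpha=a$ already for $S=R=1$. Moving the barrier from $\Omega$ to $\Sigma$ also restores ergodicity, but changes the boundary exponent to the limit of $(a+\tau)/(1+\tau)$.

The next result locates the trap and shows that the safeguard is not its cause.

**Theorem 4.5.** *Let Assumptions 4.1 and 4.2 hold, let $\alpha_j<0$, and let $n$ be sufficiently large.*

*(a) The chain has no invariant probability distribution. If $\|\Sigma_0\|\le n$ and $0<x\le T/n$, then*
$$
\Pr\big\{\lambda_j(\Sigma_k)\le xe^{-|\alpha_j|\omega k/2}\text{ for all }k\big\}\ge1-C\{\lambda_j(\Sigma_0)/x\}^{|\alpha_j|/4}.
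$$

*(b) Consider SMLD, with Assumption 4.3 and $\|\Sigma_0\|=O(1)$. There are integers $k_n$ with $\log k_n=o(1/\epsilon)$ such that, with probability tending to one, $M(X_k)=I+X_k$ for all $k\le e^{c/\epsilon}$, and*
$$
\lambda_j(\Sigma_k)\le e^{-|\alpha_j|\omega(k-k_n)/2}\quad\text{for all }k\ge k_n .
$$

The proof is in Section B.3.

**Remark.** Take SMLD with Fisher's estimator, fixed $S$ and $R$, and $\epsilon=S/n^{1+\delta}$ with $\delta<1/2$. Then $T/n\asymp n^{-\delta}$, so an eigenvalue initialized at the statistical resolution $n^{-1/2}$ is trapped with probability tending to one. It decays on the time scale $1/\omega\asymp n^{2\delta}$, which is less than one pass through the data.

### 4.3 Conjugate Priors

The prior $\Omega\sim{\rm Wishart}(\nu,I)$ has unbounded $G$. For it, SMLD reads
$$
\Sigma_{k+1}=\Sigma_k^{1/2}M(X_k)\Sigma_k^{1/2}+\tfrac\epsilon2I, \tag{5}
$$
where $X_k$ is as in (1) with $G$ replaced by $-\frac12(\nu+q-1)I$. The last term puts a floor under $\Sigma$.

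**Theorem 4.6.** *(a) Under Assumptions 4.1 and 4.3, the chain (5) is geometrically ergodic for all sufficiently large $n$.*

*(b) Take $q=1$ and $\ell_i=-(y_i-\gamma)^2/2$, with bounded data satisfying $n^{-1}\sum_iy_i^2=1+O(n^{-1/2})$. Use Fisher's estimator, with $\tau\to\infty$. Then $\mathbb E_{\pi^{\rm S}}\Sigma=O(T^{-1+\iota})$ for every $\iota>0$, whereas the posterior probability of $\{\Sigma\le cn^{-1/3}\}$ tends to zero for some $c>0$.*

The proof is in Section B.4.

**Remark.** The data in (b) show no variation between groups beyond the residual noise. For fixed $R$ and $\epsilon=S/n^{1+\delta}$ with $\delta<2/3$, the stationary mean is below the posterior median by a power of $n$. A rescaling about the mean retains this error. The GLMM simulations of Baek and Berchuck use $R=1000$ and have $\tau<0.04$, so our results do not conflict with them.

## 5 Discussion

A barrier alone does not make covariance sampling safe. Stability depends on the prior and on the inner Monte Carlo noise, through the index (4), which can be computed before the sampler is run. Fisher's estimator needs a number of inner draws that grows with $n$, whereas the damped estimator needs one.

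Our analysis assumes independent inner draws and bounded fixed effects, and it leaves open the critical cases $\alpha_j=0$. From a well-identified interior mode we give only an upper bound on the time to collapse, and we expect the true time to be very long. The practical risk is therefore greatest for nearly singular fits. Finally, our guarantee for the damped estimator concerns stability and the boundary exponent. It does not remove the usual variance inflation around an interior mode.

## A Tables

**Table 1.** Theorem 4.4 for fixed $R$ and $\epsilon=S/n^{1+\delta}$, $\delta\in(0,1)$.

| Update | Estimator | $\alpha$ | Long-run behavior |
|---|---|---|---|
| SMLD | Fisher | $-q$ | $\Sigma_k\to0$ |
| Geodesic | Fisher | $-(q-1)/2$ | $\lambda_j\to0$ for $j<(q+1)/2$ |
| Barrier on $\Sigma$ | Fisher | $1$ | ergodic, boundary exponent $1$ |
| Any | Damped or exact | $a$ | ergodic, boundary exponent $a$ |

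## B Proofs

### B.1 Proof of Theorem 4.4

Fix $j$. For $J\subset[q]$ with $|J|=j$, let $\Omega_J$ be the principal submatrix of $\Omega$. For $l\in J$, define
$$
v_{l,J}=\{(\Omega_J)^{-1}\}_{ll}=\frac{\det\Omega_{J\setminus l}}{\det\Omega_J},\qquad
\tilde v_{l,J}=v_{l,J}\det(I+n\Sigma)^{\xi},\qquad \xi=\frac{2(1-\kappa)\tau}{n},
$$
and put $\Lambda=\min_J\max_{l\in J}\tilde v_{l,J}$. We claim that
$$
\lambda_j/q\le\Lambda\le2^q\lambda_j\det(I+n\Sigma)^\xi . \tag{6}
$$
Interlacing gives $\operatorname{tr}(\Omega_J)^{-1}\ge\lambda_j$ for every $J$, and hence the lower bound. For the upper bound, let the columns of $F\in\mathbb R^{q\times j}$ be the top $j$ orthonormal eigenvectors of $\Omega$, so that $\Omega\succeq FF^\top/\lambda_j$. By Cauchy–Binet, some row submatrix has $(\det F_J)^2\ge2^{-q}$. Its singular values are at most one, so $\Omega_J\succeq2^{-q}I/\lambda_j$. This proves (6).

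**Two drift inequalities.** For $z>0$, define
$$
V_+=\min_J\sum_{l\in J}\tilde v_{l,J}^{\,z},\qquad V_-=\sum_J\min_{l\in J}\tilde v_{l,J}^{\,-z}.
$$
Then $\Lambda^z\le V_+\le q\Lambda^z$ and $\Lambda^{-z}\le V_-\le2^q\Lambda^{-z}$. Apply Lemma B.3 with exponents $\pm z$ and a tolerance $\sigma>0$. Let $\zeta$ be the smaller of the two constants it provides, and put
$$
r=\frac{\zeta T}{qn},\qquad b_\pm=1+\omega(\pm z\alpha_j+z^2+\sigma).
$$
If $V_+\le r^z$, the minimizing $J$ has $v_{l,J}\le\tilde v_{l,J}\le r$ for all $l\in J$. Keeping this $J$ after the step gives
$$
PV_+\le b_+V_+\quad\text{on }\{V_+\le r^z\}. \tag{7}
$$
In each summand of $V_-$, keep the minimizing $l$ after the step. If the summand is at least $r^{-z}$, then (15) applies. Otherwise its expectation after the step is at most $Cr^{-z}$, by the first assertion of Lemma B.3. Hence, at every state,
$$
PV_-\le b_-V_-+Cr^{-z}. \tag{8}
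$$

**Part (a).** Choose $2z<\min(\iota,|\alpha_j|)$ and $\sigma=z^2$, so that $b_+<1<b_-$. By (7), the process $b_+^{-k}V_+(\Sigma_k)$, stopped when $V_+$ first exceeds $r^z$, is a nonnegative supermartingale. The maximal inequality gives, for $0<x\le r^z$,
$$
\Pr\{V_+(\Sigma_k)\le xb_+^k\text{ for all }k\}\ge1-V_+(\Sigma_0)/x. \tag{9}
$$
Since $\xi\le h=O(n^{-\delta})$, we have $\det(I+n\Sigma)^\xi\le2$ whenever $\|\Sigma\|\le n$ and $n$ is large. In particular, $\|\Sigma\|\le n^{-2}$ implies $V_+/r^z\le Cn^{-z}\le1/2$.

Consider the shift-invariant event
$$
\mathcal A=\{\limsup_k k^{-1}\log\lambda_j(\Sigma_k)\le\omega(\alpha_j+2z)\}.
$$
By (6) and (9), it has probability at least $1/2$ from any state with $\|\Sigma\|\le n^{-2}$. A negative $\alpha_j$ occurs only for Fisher's estimator, so by Lemma B.4 it has probability at least $p_n/2$ from any state with $\operatorname{tr}\Sigma\le n$.

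Outside the latter set, (14) gives $P\operatorname{tr}\Sigma\le(1-c_0h/4)\operatorname{tr}\Sigma$. The set is therefore visited infinitely often. The conditional probability of $\mathcal A$ given the past converges to $1_{\mathcal A}$ by Lévy's zero–one law, and is at least $p_n/2$ infinitely often. Thus $\Pr(\mathcal A)=1$.

For the opposite bound, (8) shows that $b_-^{-k}\,\mathbb EV_-(\Sigma_k)$ is bounded in $k$. Markov's inequality and Borel–Cantelli give
$$
\liminf_k k^{-1}\log\Lambda(\Sigma_k)\ge-z^{-1}\log b_-\ge\omega(\alpha_j-2z).
$$
By (14), $\sup_k\mathbb E\operatorname{tr}\Sigma_k<\infty$, so $\log\det(I+n\Sigma_k)=o(k)$ almost surely. The upper bound in (6) finishes the proof of (a).

**Part (b).** Choose $z\in(s,\alpha_j)$ and $\sigma<z(\alpha_j-z)$. Then $b_-<1$, and (8) gives $\sup_k\mathbb E\Lambda(\Sigma_k)^{-z}<\infty$. By (6),
$$
\lambda_j^{-s}\le C\Lambda^{-s}(1+n\operatorname{tr}\Sigma)^{qs\xi}.
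$$
Apply Hölder's inequality with exponents $z/s$ and $z/(z-s)$. Since $qs\xi z/(z-s)\le1$ for large $n$, the second factor is controlled by (14).

**Part (c).** We use Harris' theorem in the form of Hairer and Mattingly (2011). Suppose that $V\ge0$ satisfies $PV\le bV+K$ with $b<1$, and that for some $K'>2K/(1-b)$ the transition laws from $\{V\le K'\}$ dominate a common nonzero measure. Then there is a unique invariant law, and convergence to it is geometric in $(1+V)$-weighted total variation.

Take $j=1$, with $z$ and $\sigma$ such that $b_-<1$, and put $V=V_-+\operatorname{tr}\Sigma$. This function satisfies a geometric drift inequality by (8) and (14), and has compact sublevel sets by (6). Iterating a drift inequality leaves $K/(1-b)$ unchanged. By Lemma B.5, the theorem therefore applies to a power of $P$, and its conclusion passes to $P$. Finiteness of the moment for $s<\alpha$ follows from (b) by truncation.

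Now let $s>\alpha$. Take $z=s$ and $\sigma<s(s-\alpha)$, with the corresponding $r$. For $j=1$ we have $\Lambda^{-s}=\max_l\tilde v_{l,\{l\}}^{\,-s}$. Keeping the maximizing index, (15) gives $P\Lambda^{-s}\ge b\Lambda^{-s}$ on $\{\Lambda\le r\}$, for some $b>1$.

Consequently $\psi=(\Lambda^{-s}-r^{-s})_+$ satisfies $P\psi\ge b\psi$ everywhere, and invariance forces $\mathbb E_{\pi^{\rm S}}\psi\in\{0,\infty\}$. Lemma B.5 excludes zero. Since $\psi\le(q/\lambda_1)^s$, the moment is infinite. ∎

### B.2 Supporting Results for Theorem 4.4

For a unit vector $e$, write $u_e=e^\top u$ and $X_{ee'}=e^\top Xe'$.

**Lemma B.1 (One conditional draw).** *Let Assumption 4.1 hold, and let $e,e'$ be unit vectors with $\|\Sigma^{1/2}e\|,\|\Sigma^{1/2}e'\|\le t$. Uniformly in $i$ and in the state:*

*(i) Each estimator has $\mathbb E_i\Upsilon=\bar Y_i$, and each moment of $\|\Upsilon\|$ is bounded.*

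*(ii) $\bar Y_i=\Sigma^{1/2}\Gamma_i\Sigma^{1/2}$ with $\|\Gamma_i\|\le C$. Moreover $\|\bar Y_ie\|\le Ct$.*

*(iii) For Fisher's estimator, and $e'\perp e$,*
$$
\mathbb E_i\|\Upsilon e\|^2=q+1+\operatorname{tr}\bar Y_i+O(t),\qquad \mathbb E_i\Upsilon_{ee}^2=2+O(t),\qquad \mathbb E_i\Upsilon_{ee'}^2=1+O(t).
$$
*For the other two estimators, $\mathbb E_i\|\Upsilon e\|^m\le C_mt^m$ for each $m\ge1$.*

*(iv) The event $\|u\|\le1/2$ has probability at least $c$.*

*Proof.* The density of $u$ is proportional to $e^{-U}$, where $U(u)=\|u\|^2/2-\ell_i(\beta,\Sigma^{1/2}u)$. This function is convex, dominates both $\|u\|^2/2$ and $|\ell_i|$, and has $U(0)\le L$. Convexity gives $U(2u)/2\ge U(u)-L/2$, so
$$
\int e^{-U/2}\,du=2^q\int e^{-U(2u)/2}\,du\le2^qe^{L/2}\int e^{-U}\,du .
$$
Thus $U$, $u$ and the derivatives in Assumption 4.1 have uniformly bounded moments of every order. This also justifies the integrations by parts $\mathbb E_i[g\nabla U]=\mathbb E_i\nabla g$ used below.

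(i) Only (3) needs an argument. Put $B=(I-Q)\Sigma^{1/2}$, so that $\|B\|\le1/2$. Then
$$
\Upsilon=w^{\otimes2}-Q^2+B\,\nabla^2\ell_i\,B,\qquad w=Qu+B\nabla\ell_i=u-(I-Q)\nabla U, \tag{10}
$$
which has bounded moments. Integration by parts gives
$$
\mathbb E_i[u\nabla U^\top]=I,\qquad \mathbb E_i(\nabla U)^{\otimes2}=I-\Sigma^{1/2}\,\mathbb E_i[\nabla^2\ell_i]\,\Sigma^{1/2}. \tag{11}
$$
Hence $\mathbb E_iw^{\otimes2}=\mathbb E_iu^{\otimes2}-I+Q^2-B\,\mathbb E_i[\nabla^2\ell_i]B$, as required.

(ii) Expanding $\mathbb E_i(u-\nabla U)^{\otimes2}$ with (11) gives the first claim, with $\Gamma_i=\mathbb E_i[(\nabla\ell_i)^{\otimes2}+\nabla^2\ell_i]$. For a polynomial $g(u)$ of bounded degree and coefficients,
$$
\mathbb E_i[u_eg]=\mathbb E_i[\partial_eg]+\mathbb E_i[g\,e^\top\Sigma^{1/2}\nabla\ell_i]=\mathbb E_i[\partial_eg]+O(t). \tag{12}
$$
Taking for $g$ the coordinates of $u$ gives the second claim.

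(iii) Take $g=u_e\|u\|^2$, $u_e^3$ and $u_eu_{e'}^2$ in (12). Up to $O(t)$, this gives
$$
\mathbb E_i[u_e^2\|u\|^2]=\mathbb E_i\|u\|^2+2,\qquad \mathbb E_iu_e^4=3,\qquad \mathbb E_i[u_e^2u_{e'}^2]=1 .
$$
Now expand the three squares, using $\Upsilon=u^{\otimes2}-I$. For the damped estimator, use (10) and $\|Qe\|,\|Be\|\le t$. For exact scores, use (ii).

(iv) Choose a constant $K\ge1$ such that $\|u\|\le K$ has probability at least $1/2$. Convexity gives $U(u/2K)\le U(u)+L$. A change of variables bounds the probability in question below by $(2K)^{-q}e^{-L}/2$. ∎

Write $\eta=h+\sqrt\epsilon$ and $\|M\|_*=\max(\|M\|,\|M^{-1}\|)$. Expectations in the next two lemmas are over one step from a given state.

**Lemma B.2 (Large steps and large covariances).** *Let Assumption 4.1 hold and let $G$ be bounded. For every $m\ge1$,*
$$
\mathbb E\|X\|^m\le C_m\eta^m,\qquad \mathbb E\big[(\|X\|+\|M\|_*)^m;\ \|X\|>1/2\big]\le C_m\epsilon^2 . \tag{13}
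$$
*Under Assumption 4.3 and for large $n$, the chain (1) satisfies*
$$
P\operatorname{tr}\Sigma\le(1-c_0h/2)\operatorname{tr}\Sigma+C_0h. \tag{14}
$$

*Proof.* The first bound follows from Lemma B.1(i). The second expectation is at most $C\,\mathbb E\|X\|^{m'}$ for any $m'\ge m$. Since $h=O(n^{-\delta})$ and $\epsilon=2h/n$, we have $\eta^{m'}=O(\epsilon^2)$ once $m'\ge4+2/\delta$.

It follows that $\mathbb EM=I+h\bar Y+O(\eta^2)$, where $\eta^2=o(h)$. Finally, $P\operatorname{tr}\Sigma=\operatorname{tr}(\Sigma\,\mathbb EM)$, and Assumption 4.3 says that $\operatorname{tr}(\Sigma\bar Y)\le-c_0\operatorname{tr}\Sigma+C_0$. ∎

**Lemma B.3 (One step near the boundary).** *Let Assumptions 4.1 and 4.2 hold. Fix $z\in\mathbb R$ and $\sigma>0$, and let $l\in J$ with $|J|=j$. At every state, $P\tilde v_{l,J}^{\,z}\le C\tilde v_{l,J}^{\,z}$. Moreover, there is a constant $\zeta\in(0,1]$ such that, for large $n$,*
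$$
\Big|\frac{P\tilde v_{l,J}^{\,z}}{\tilde v_{l,J}^{\,z}}-1-\omega z(\alpha_j+z)\Big|\le\sigma\omega
\quad\text{whenever }\ \sum_{l'\in J}v_{l',J}\le\frac{\zeta T}{n}. \tag{15}
$$

*Proof.* Let $E=(e_1,\dots,e_j)$ be an orthonormal basis for the span of the columns of $\Omega^{1/2}$ indexed by $J$. Choose it so that $E_-=(e_1,\dots,e_{j-1})$ spans those indexed by $J\setminus l$, and put $e=e_j$. Let $D=n\Sigma(I+n\Sigma)^{-1}$.

The updated precision is $\Omega^{1/2}M^{-1}\Omega^{1/2}$. So the increment of $\log\tilde v_{l,J}$ is $\Delta=\Delta_1+\xi\Delta_2$, where
$$
\begin{aligned}
\Delta_1&=\log\det(E_-^\top M^{-1}E_-)-\log\det(E^\top M^{-1}E),\\
\Delta_2&=\log\det\{I+D^{1/2}(M-I)D^{1/2}\}.
\end{aligned}
$$
All three matrices have spectrum in $[1/\|M\|_*,\|M\|_*]$. Hence $e^{|\Delta|}\le\|M\|_*^{3q}$, and (13) gives the first assertion. By (13), we may also insert or remove the restriction $\|X\|\le1/2$ in each expectation below at a cost $O(\epsilon^2)=o(\omega)$.

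*Moments along $E$.* Put $t^2=\zeta T/n$. Then $t\to0$, because $T/n\le1/n+h$, and $ht^2=\zeta\omega/2$. Under the condition in (15),
$$
\|\Sigma^{1/2}E\|^2=\|(\Omega_J)^{-1}\|\le t^2 ,
$$
so Lemma B.1 applies to every column of $E$.

Given the minibatch, $Ye$ is an average of $N$ independent vectors whose means are $O(t)$. Thus $\mathbb E\|Ye\|^2$ equals $N^{-1}$ times the average of $\mathbb E_i\|\Upsilon e\|^2$, up to $O(t^2)$, and likewise for $Y_{ee}$ and $Y_{ee_b}$. Also $h^2t^2=o(\omega)$, and $h^2/N=\epsilon\tau$ for Fisher's estimator. The Gaussian term has $\mathbb E\|We\|^2=(q+1)/2$, $\mathbb EW_{ee}^2=1$ and $\mathbb EW_{ee_b}^2=1/2$ for $b<j$. For all three estimators we obtain
$$
\begin{aligned}
\mathbb EX_{ee}&=\epsilon(e^\top Ge+c_\kappa)+O(\zeta\omega),\\
\mathbb E\|Xe\|^2&=(q+1)\omega+\epsilon\tau\operatorname{tr}\bar Y+o(\omega),\\
\mathbb EX_{ee}^2&=2\omega+o(\omega),\qquad \mathbb EX_{ee_b}^2=\omega+o(\omega)\quad(b<j).
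\end{aligned}\tag{16}
$$
The first line uses $|e^\top\bar Ye|\le Ct^2$, from Lemma B.1(ii). For $m\ge2$ we also have
$$
\mathbb E\|XE\|^m\le C_m\{(\epsilon\tau)^{m/2}+(ht)^m+\epsilon^{m/2}\}\le C_m\omega^{m/2}. \tag{17}
$$
For Fisher's estimator this is the Marcinkiewicz–Zygmund inequality given the minibatch. For the others it follows from Lemma B.1(iii).

*The mean of $\Delta_1$.* On $\{\|X\|\le1/2\}$ we can write $M^{-1}=I-X+(1-\kappa)X^2+XHX$ with $\|H\|\le C\|X\|$. Expanding the log-determinant to second order,
$$
\log\det(E^\top M^{-1}E)=-\operatorname{tr}(E^\top XE)+(1-\kappa)\|XE\|_{HS}^2-\tfrac12\|E^\top XE\|_{HS}^2+O(\|X\|\|XE\|^2).
$$
Subtracting this from the same formula for $E_-$ gives
$$
\Delta_1=X_{ee}-(1-\kappa)\|Xe\|^2+\tfrac12X_{ee}^2+\sum_{b<j}X_{ee_b}^2+O(\|X\|\|XE\|^2).
$$
By (13) and (17), the remainder has mean $O(\eta\omega)$. We have $(1-\kappa)(q+1)=c_\kappa+1$, and Assumption 4.2 gives $(e^\top Ge+c_\kappa)/T-c_\kappa\to\alpha$. Therefore (16) yields
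$$
\mathbb E\Delta_1=\omega\alpha_j-(1-\kappa)\epsilon\tau\operatorname{tr}\bar Y+O(\zeta\omega)+o(\omega). \tag{18}
$$

*Cancellation of the data.* On the same event, $\Delta_2=\operatorname{tr}(DX)+O(\|X\|^2)$. Since $\|(I-D)\Sigma\|\le1/n$, Lemma B.1(ii) gives $\operatorname{tr}\{(I-D)\bar Y\}=O(1/n)$. Hence
$$
\mathbb E\Delta_2=h\operatorname{tr}\bar Y+O(\eta^2).
$$
The weight $\xi$ is $(1-\kappa)h/N$ for Fisher's estimator and zero otherwise. In either case,
$$
\xi h=(1-\kappa)\epsilon\tau,\qquad \xi\le\min(h,\sqrt\omega),\qquad \xi\eta^2\le2h\omega .
$$
Adding $\xi\,\mathbb E\Delta_2$ to (18) therefore removes $\operatorname{tr}\bar Y$ and leaves
$$
\mathbb E\Delta=\omega\alpha_j+O(\zeta\omega)+o(\omega).
$$

*Conclusion.* On $\{\|X\|\le1/2\}$, the increment $\Delta$ is bounded and equals $X_{ee}+O(\|XE\|^2+\xi\|X\|)$. By (13), (16) and (17), its second moment there is $2\omega+o(\omega)$, and its third absolute moment is $O(\omega^{3/2})$. As $\omega\to0$,
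$$
\mathbb Ee^{z\Delta}=1+\omega z(\alpha_j+z)+O(\zeta\omega)+o(\omega),
$$
with constants independent of $\zeta\le1$. Choose $\zeta$ small and then $n$ large. ∎

**Lemma B.4 (Reaching the boundary).** *Let Assumptions 4.1 and 4.2 hold, with Fisher's estimator and $n$ large. From every state, $\Sigma_1\preceq(1-h/4)\Sigma_0$ with probability at least $e^{-CN}$. Put $m_n=\lceil12h^{-1}\log n\rceil$. If $\operatorname{tr}\Sigma_0\le n$, then $\|\Sigma_{m_n}\|\le n^{-2}$ with probability at least $p_n=e^{-CNm_n}$.*

*Proof.* By Lemma B.1(iv), with probability at least $e^{-CN}$, all draws have $\|u\|\le1/2$ and $-I\preceq W\preceq0$. On this event $-I/2\preceq X\preceq-hI/2$, because $\epsilon=o(h)$. Hence $M\preceq\rho(-h/2)I\preceq(1-h/4)I$. Iterating gives the second claim. ∎

**Lemma B.5 (Minorization).** *Let Assumptions 4.1 and 4.2 hold. Fix $n$, a compact set of states and a positive definite $\Sigma^*$. For some $m$, the $m$-step laws of (1) from this set dominate a common positive multiple of Lebesgue measure on $\mathcal B\times\mathcal O$, where $\mathcal O$ is a neighborhood of $\Sigma^*$. Under Assumption 4.1, the same holds for (5) with $\Sigma^*=2\epsilon I$.*

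*Proof.* Constants here may depend on $n$. With probability at least $1/2$, the stochastic gradients are bounded by a constant. Given them, $X$ and the proposal for $\beta$ are independent nondegenerate Gaussians with bounded means. The map $M$ is a local diffeomorphism at $X=0$, and for SMLD also at $X=-I/4$.

Put $\Phi(\Sigma)=\Sigma$ for (1), and $\Phi(\Sigma)=3\Sigma/4+\epsilon I/2$ for (5). On any compact set there is thus a radius $d>0$ such that the one-step law dominates a fixed multiple of Lebesgue measure on $\mathcal B\times\{\|\Sigma'-\Phi(\Sigma)\|\le d\}$.

Join each starting point to $\Sigma^*$ by a path of common length $m$ with $\|\Sigma^{(k+1)}-\Phi(\Sigma^{(k)})\|\le d/3$. For (1), subdivide a segment. For (5), iterate the contraction $\Phi$ and end at its fixed point $\Sigma^*$. These paths stay in one compact set, and we choose $d$ for a compact neighborhood of it that contains their $d/3$-balls. Since $\Phi$ is 1-Lipschitz, the one-step bound can be chained along these balls. ∎

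### B.3 Proof of Theorem 4.5

(a) The derivation of (9) did not use Assumption 4.3. Apply it with $z=|\alpha_j|/4$ and $\sigma=z^2$, at the level $(\zeta x/q)^z\le r^z$. Here $b_+^{1/z}\le e^{-|\alpha_j|\omega/2}$ and $V_+(\Sigma_0)\le C\lambda_j(\Sigma_0)^z$. The stated bound follows from (6).

Together with Lemma B.4, this shows that $\lambda_j(\Sigma_k)\to0$ with positive probability from every state. A stationary sequence of positive random variables converges to zero with probability zero. So no invariant probability exists.

(b) Since $Y\succeq-I$, we have $X\succeq-(h+C\epsilon)I+\sqrt{2\epsilon}\,W$. The safeguard can act only if $\|W\|>1/(4\sqrt\epsilon)$, an event of probability at most $Ce^{-2c/\epsilon}$. A union bound proves the first assertion.

Split time into $K_n=\lceil n/p_n\rceil$ blocks of length $m_n$, and put $k_n=K_nm_n$. The ratio $\tau$ is bounded away from zero because $\alpha<0$, and $N/h=h/(\epsilon\tau)$. Hence
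$$
\log k_n=O(Nh^{-1}\log n)=O(\epsilon^{-1}h\log n)=o(1/\epsilon).
$$
By (14), $\sup_k\mathbb E\operatorname{tr}\Sigma_k\le C$. By Markov's inequality, with probability $1-O(1/n)$, at least half the blocks start with $\operatorname{tr}\Sigma\le n$. By Lemma B.4 and the strong Markov property, the probability that there are this many and none ends with $\|\Sigma\|\le n^{-2}$ is at most $(1-p_n)^{K_n/2}\le e^{-n/2}$.

At the first time that $\|\Sigma\|\le n^{-2}$, apply (a) with $x=1/n$. Its conclusion fails with probability $O(n^{-|\alpha_j|/4})$. ∎

### B.4 Proof of Theorem 4.6

(a) For the chain (5), inequality (14) holds with $q\epsilon/2$ added, and $P\operatorname{tr}\Omega\le2q/\epsilon$. So $\operatorname{tr}\Sigma+\operatorname{tr}\Omega$ satisfies a geometric drift inequality and has compact sublevel sets. Conclude by Lemma B.5 and Harris' theorem, as in Section B.1.

(b) Assumptions 4.1 and 4.3 hold in this model (see Section B.5). Write $v=\Sigma$, $w=v/(1+v)$ and $n^{-1}\sum_iy_i^2=1+d_n$. The draw $u$ is normal with mean $\sqrt v\,y_i/(1+v)$ and variance $1-w$. Therefore
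$$
\bar Y=\frac{v(d_n-v)}{(1+v)^2}\le\frac{d_n^2-w^2}{2}.
$$
The variance of $u^2$ is at least $2(1-w)^2$, so
$$
\mathbb EX\le C\epsilon-hw^2/2,\qquad \mathbb EX^2\ge2\omega(1-w)^2 . \tag{19}
$$

**The stationary mean.** Fix $s\in(0,1)$ and a large constant $A$. Put $\psi=(v+A/T)^s$ and $\chi=v/(v+A/T)$. Since $M\ge1/2$, one step multiplies $\psi$ by at most $\{1+\chi(M-1)\}^s+\omega/A$.

We have $(1+x)^s\le1+sx-cx^2$ for $|x|\le1/2$. Using (13), (19), $h\ge\omega$ and $w^2+(1-w)^2\ge1/2$, we get
$$
P\psi/\psi\le1+\omega(-c\chi^2+1/A+C/T),
$$
with $c$ and $C$ independent of $A$. Take $A$ and then $n$ large, and separate the cases $v\ge A/T$ and $v<A/T$. This gives $P\psi\le(1-c\omega)\psi+C\omega T^{-s}$, and hence $\mathbb E_{\pi^{\rm S}}v^s\le CT^{-s}$.

Similarly,
$$
Pv^2\le v^2(1-hw^2+C\eta^2)+C\epsilon(1+v)\le(1-h/8)v^2+Ch ,
$$
so $\mathbb E_{\pi^{\rm S}}v^2\le C$. Hölder's inequality gives $\mathbb E_{\pi^{\rm S}}v\le CT^{-s/(2-s)}$. Take $s$ close to one.

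**The posterior.** The likelihood is proportional to $e^{-g}$, where $g=\frac n2\{-\log(1-w)-(1+d_n)w\}$. We have $g\ge-nd_n^2/4\ge-C$ everywhere, and $g\le Cn^{1/3}$ for $v\in[n^{-1/3},2n^{-1/3}]$. Under the prior, $1/v\sim\chi^2_\nu$. So this interval has prior mass at least $e^{-Cn^{1/3}}$, while $\{v\le cn^{-1/3}\}$ has prior mass at most $Ce^{-n^{1/3}/(4c)}$. For small $c$, the posterior mass of the latter set tends to zero. ∎

### B.5 Miscellaneous Proofs

**Failure of strong monotonicity.** The dual variable of SMLD is $-\Sigma$, and Lemma B.1(ii) gives $\nabla_\Omega f_i=\frac12\Sigma\Gamma_i\Sigma=O(\|\Sigma\|^2)$. Compare $\Sigma=xI$ with $\Sigma=2xI$ at the same $\beta$. The inner product of the gradient difference with the difference of the dual variables is $O(x^3)$. As $x\to0$, it cannot be bounded below by a positive multiple of $x^2$.

**Sufficient conditions for Assumption 4.3.** Call a group *informative* if $\ell_i\le K-\|\gamma\|/K$ for all $\beta\in\mathcal B$ and all $\gamma$, with $K$ fixed. For binary data, this is a uniform absence of separation by the random effects design. For such a group $\|\gamma\|\le K(K+U)$, so $\mathbb E_i\|\gamma\|^2\le C$.

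For an arbitrary group, (11) and concavity give
$$
\mathbb E_i\|u\|^2=q+\mathbb E_i[\gamma^\top\nabla\ell_i]\le q+L ,
$$
so $\mathbb E_i\|\gamma\|^2\le(q+L)\operatorname{tr}\Sigma$. Assumption 4.3 therefore holds if the fraction of uninformative groups is at most $(1-c_0)/(q+L)$.

For a logit or probit random intercept model, any fixed positive fraction of groups containing both a success and a failure suffices. These groups are informative. For the others, $e^{\ell_i}$ is monotone in $\gamma$, so the marginal likelihood is at least $e^{-L}/2$. Also $\int|\gamma\,\partial_\gamma e^{\ell_i}|\,d\gamma\le C$. Hence $\mathbb E_i[\gamma\,\partial_\gamma\ell_i]\le C\Sigma^{-1/2}$ and $\mathbb E_i\gamma^2\le\Sigma+C\sqrt\Sigma$. Averaging over the groups gives Assumption 4.3. ∎
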